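# Faster algorithms for Mader's edge-disjoint paths problem with capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keijsper, Pendavingh and Stougie used a linear program and the ellipsoid method to find a maximum packing of $T$-paths under integer edge capacities. For a connected simple graph with $n$ vertices, $m$ edges and $k$ terminals, we give a deterministic combinatorial algorithm that takes $O(nm\log n\log^2k)$ time. This is within logarithmic factors of the worst-case length of the list of paths. If the packing may instead be returned as $\lceil\log_2k\rceil$ integer flows, a Las Vegas algorithm needs only $O(\log k)$ maximum flow computations and an expected $(n^2+mn^{2/3})\,n^{o(1)}$ further operations. It rounds an approximate solution of the linear program to a much smaller instance.

**Keywords:** disjoint paths, integer multiflow, splitting off, randomized rounding

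## 1 Introduction

A *network* $N$ consists of a graph $G=(V,E)$, positive integer edge capacities $c$, and a set $T\subseteq V$ of $k\ge2$ *terminals*. A path whose ends are distinct terminals is a *$T$-path*. A *packing* is a multiset of $T$-paths in which each edge $e$ is used at most $c(e)$ times. We write $\mu(N)$ for the largest size of a packing.

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. For a vector $x$ on $E$ and $A\subseteq E$, let $x(A)=\sum_{e\in A}x(e)$. We call $X$ *odd* if $X\cap T=\emptyset$ and $c(\delta(X))$ is odd. A *$T$-subpartition* is a family $\mathcal P=(P_t)_{t\in T}$ of disjoint vertex sets with $P_t\cap T=\{t\}$. Let $q(\mathcal P)$ count the odd components of $G-\bigcup\mathcal P$, and put
$$\kappa(N,\mathcal P)=\frac12\Big(\sum_{t\in T}c(\delta(P_t))-q(\mathcal P)\Big).$$

**Theorem 1.1 (Mader [16])** *For every network, $\mu(N)=\min_{\mathcal P}\kappa(N,\mathcal P)$.*

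Keijsper, Pendavingh and Stougie [12] expressed this theorem as linear programming duality and derived a polynomial algorithm from the ellipsoid method. Hirai and Pap [9] treated weighted versions, also by the ellipsoid method. Pap [20] proved strongly polynomial solvability, even with vertex capacities. If $c(\delta(v))$ is even for all $v\notin T$, then $O(\log k)$ maximum flow computations suffice [10]. For unit capacities, Iwata and Yokoi [11] gave an $O(|E|^2)$ augmenting algorithm. We use a single iteration of it.

**Theorem 1.2 (Iwata and Yokoi [11])** *Given a multigraph with unit capacities and a packing in it, one can find in linear time either a larger packing or a $T$-subpartition for which $\kappa$ equals the size of the given packing.*

Iwata and Yokoi also gave a combinatorial strongly polynomial algorithm for general capacities. It rounds down a half-integral optimum and then augments explicitly stored paths. With $n=|V|$ and $m=|E|$, a direct count gives $O(m)$ augmentations on paths of total length $O(nm)$, hence $O(nm^2)$ time. We know of no better bound in the literature, nor of a reduction that would make the recent fast matching algorithms [13, 17] applicable.

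We prove the following two theorems. In both, $G$ is connected and simple, and arithmetic operations on capacities, including parity tests, have unit cost. The maximum flow computations are on graphs with $O(n)$ vertices and $O(m)$ edges.

**Theorem 1.3** *A maximum packing, listed as paths with multiplicities, and a minimizing $T$-subpartition can be found deterministically with $O(\log k)$ maximum flow computations and $O(nm\log n\log^2k)$ further operations.*

By [18], the total is $O(nm\log n\log^2k)$. No algorithm that lists the paths can improve on this by more than logarithmic factors. Indeed, take two terminals separated by a minimum cut of $\Theta(m)$ unit edges, followed in series by a path of $\Theta(n)$ edges of large capacity. The list then has length $\Omega(nm)$.

A packing can also be encoded as $\lceil\log_2k\rceil$ single-commodity flows (see Section 2). For this form of output we can go below $nm$.

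**Theorem 1.4** *There is a Las Vegas algorithm that finds $\mu(N)$, a minimizing $T$-subpartition, and a maximum packing encoded as $\lceil\log_2k\rceil$ integer flows. It uses $O(\log k)$ maximum flow computations and an expected*
$$(n^2+mn^{2/3})\,n^{o(1)}$$
*further operations.*

For capacities at most $C$, the maximum flows take $m^{1+o(1)}\log(2C)$ time [6]. For polynomially bounded capacities, the whole running time is therefore polynomially smaller than $nm$ when $m\ge n^{1+\varepsilon}$, and it is $mn^{2/3+o(1)}$ when $m\ge n^{4/3}$. For $m=n^{1+o(1)}$, Theorem 1.4 gains nothing over Theorem 1.3.

In the lemmas below, networks may be disconnected and may have parallel edges. There $m$ denotes an upper bound on $|E|$ with $n\le m\le n^{O(1)}$. Edges whose capacity becomes zero are deleted.

## 2 Linear programming formulation

Orient the edges arbitrarily. A *flow* is any vector $f\in\mathbb R^E$, and $\partial f(v)$ is its net outflow at $v$. Let $b=\lceil\log_2k\rceil$, and give the terminals distinct sign vectors $\sigma(t)\in\{-1,1\}^b$, as in the isolating cut method of [14].

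A *bundle* is a tuple $F=(f_1,\dots,f_b)$ of flows with $\partial f_i(v)=0$ for all $i$ and all $v\notin T$. Its *load* and *value* are
$$|F|(e)=\sum_i|f_i(e)|,\qquad \operatorname{val}(F)=\frac12\sum_i\sum_{t\in T}\sigma_i(t)\,\partial f_i(t).$$
It is *feasible* if $|F|\le c$.

A packing gives a feasible integer bundle whose value is its size. For each path, take the first coordinate $i$ in which the sign vectors of its ends differ, direct the path from the positive end to the negative end, and add it to $f_i$. The same works for walks between distinct terminals. Conversely, decomposing the flows of a feasible integer bundle $F$ gives a packing of size at least $\operatorname{val}(F)$, since each path contributes at most $1$ to the value. So it suffices to find a feasible integer bundle of value $\mu(N)$. We call such a bundle *optimal*.

The program of [12] has a commodity for each pair of terminals. With bundles it becomes
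$$
\begin{aligned}
\max\quad&\operatorname{val}(F)\\
\text{s.t.}\quad&|F|+y\le c,\qquad 0\le y\le1,\\
&y(\delta(X))\ge1\qquad\text{for all odd }X.
\end{aligned}\tag{1}
$$

A $T$-subpartition $\mathcal P$ supplies dual variables. Put $\pi_i(v)=\sigma_i(t)/2$ for $v\in P_t$, and $\pi_i(v)=0$ for $v\notin\bigcup\mathcal P$. For an edge $e$ oriented from $u$ to $v$, put
$$\Delta_i(e)=\pi_i(u)-\pi_i(v),\qquad \ell(e)=\tfrac12\,|\{t:e\in\delta(P_t)\}|.$$
These are multiples of $1/2$ with $|\Delta_i(e)|\le\ell(e)\le1$. For every flow $f$ and bundle $F$,
$$f\cdot\Delta_i=\sum_v\pi_i(v)\,\partial f(v),\qquad \operatorname{val}(F)=\sum_if_i\cdot\Delta_i\le|F|\cdot\ell.\tag{2}$$
Moreover, $\kappa(N,\mathcal P)=c\cdot\ell-q(\mathcal P)/2$. The cuts $\delta(X)$ of the components $X$ of $G-\bigcup\mathcal P$ are pairwise disjoint, and $\ell=1/2$ on them.

Every edge set $A$ contains a forest with the same vertices of odd degree as $A$. We call it a *parity forest* of $A$. It can be found in linear time from a spanning forest of $A$.

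**Lemma 2.1** *The optimum of (1) is $\mu(N)$. It is attained with $y$ equal to the incidence vector $1_J$ of a forest $J$.*

*Proof.* For a feasible pair $(F,y)$ and any $\mathcal P$, we have $\operatorname{val}(F)\le(c-y)\cdot\ell\le\kappa(N,\mathcal P)$. So the optimum is at most $\mu(N)$.

Now let $F$ be an optimal bundle. Then $|F|(\delta(X))$ is even for every $X\subseteq V\setminus T$. Hence the edges on which $c-|F|$ is odd meet the cut of every odd set an odd number of times. Let $J$ be a parity forest of these edges. ∎

## 3 Splitting off flows

We need to decompose flows without writing out the paths. We do this by vertex elimination, following Babenko and Karzanov [5].

**Lemma 3.1** *Let $f$ be an integer flow. In $O(m\log n)$ time one can find an implicit description of $O(m)$ directed walks, called routes, together with their ends and positive integer multiplicities, such that, counting multiplicities,*

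1. *each edge $e$ is traversed at most $|f(e)|$ times;*
2. *exactly $\max(\partial f(v),0)$ routes start at $v$, and exactly $\max(-\partial f(v),0)$ end at $v$.*

*Any given linear combination of the routes can be evaluated as a flow in $O(m\log n)$ time.*

*Proof.* Reorient the edges so that $f\ge0$. Extend $f$ to a circulation by adding a vertex $\infty$ and at most one arc between $\infty$ and each $v\in V$. Arcs of weight zero are always deleted.

Eliminate the vertices of $V$ one at a time, always choosing a vertex $v$ of least current degree. While there are arcs $(u,v)$ and $(v,w)$, subtract the smaller of their weights from both, and create an arc $(u,w)$ of that weight, recording its two parents. Loops at vertices of $V$ are discarded. In the end only loops at $\infty$ remain. These represent the routes, and both properties hold by construction.

No step increases the number of arcs, and each step lowers the degree of $v$. When $j$ vertices of $V$ remain, eliminating $v$ therefore takes at most $2(m+n)/j$ steps. With the degrees kept in buckets, the total time is $O(m\log n)$. To evaluate a linear combination, visit the arcs in reverse order of creation and add the coefficient of each arc to those of its parents. ∎

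Let $h_1,\dots,h_b$ be arbitrary integer flows and $r\ge0$ an integer vector with $r+\sum_i|h_i|\le c$. The *split network* $N[r,h]$ has the same vertices and terminals as $N$. It contains each $e\in E$ with capacity $r(e)$. For each route of each $h_i$ it also contains a *shortcut* joining the ends of the route, with the multiplicity as capacity. Lemma 3.1 gives the following facts.

**(S1)** A feasible integer bundle in $N[r,h]$ can be *lifted* to one of equal value in $N$ in $O(b^2m\log n)$ time, by replacing shortcuts with routes.

**(S2)** The shortcuts with an end outside $T$ have total capacity at most $\sum_i\sum_{v\notin T}|\partial h_i(v)|$.

**(S3)** If $c-r-\sum_i|h_i|$ has an even sum on every $\delta(v)$, then $N$ and $N[r,h]$ have the same odd sets. This is because $|\partial h_i(v)|\equiv|h_i|(\delta(v))\pmod 2$.

The *core* of a network is obtained by deleting all edges with both ends in $T$. If these have total capacity $\gamma$, then every $\kappa(N,\mathcal P)$, and hence $\mu(N)$, drops by exactly $\gamma$. The value of a feasible bundle drops by at most $\gamma$. A feasible bundle in the core extends to one whose value is larger by $\gamma$, by using the deleted edges as paths.

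Let $\lambda_t(c)=\min\{c(\delta(X)):X\cap T=\{t\}\}$. At most $\lambda_t(c)$ paths of a packing end at $t$, so $\mu(N)\le\frac12\sum_t\lambda_t(c)$. Lovász [15] and Cherkassky [8] proved equality when all non-terminals have even degree. The next lemma carries out the recursion of Ibaraki, Karzanov and Nagamochi [10] on bundles.

**Lemma 3.2** *Suppose that $c(\delta(v))$ is even for all $v\notin T$. A feasible integer bundle of value $\frac12\sum_t\lambda_t(c)$ can be found with $O(b)$ maximum flow computations and $O(b^3m\log n)$ further operations.*

*Proof.* Given $O(b)$ integer flows that are conserved outside $T$, we can direct their routes as we please and sum them in $O(b)$ classes in $O(b^2m\log n)$ time. In particular, we can turn them into a bundle whose value is the number of routes, counted with multiplicity. It thus suffices to find $O(b)$ such flows with joint load at most $c$ and at least $\frac12\sum_t\lambda_t$ routes. We first pass to the core. For $k=2$, a maximum flow does the job.

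Let $T=\{1,2,3\}$. Each $\lambda_t$ is at most the sum of the other two. Also $\lambda_t\equiv c(\delta(t))\pmod2$, so $\lambda_1+\lambda_2+\lambda_3$ is even. Every cut that splits $T$ isolates one terminal. Hence the max-flow min-cut theorem gives integer flows $g^+,g^-$ with $|g^\pm|\le c$, conserved outside $T$, whose net outflows at the terminals are
$$(\lambda_1,\ \lambda_3-\lambda_1,\ -\lambda_3)\qquad\text{and}\qquad(\lambda_1,\ -\lambda_2,\ \lambda_2-\lambda_1).$$
For either flow $g$, the edges with $g(e)\not\equiv c(e)\pmod 2$ are unsaturated and form a subgraph with even degrees. Adding a unit circulation on this subgraph makes $g\equiv c$. Now $(g^++g^-)/2$ and $(g^+-g^-)/2$ are integer flows with joint load $\max(|g^+|,|g^-|)\le c$. They have at least $\lambda_1$ and $(\lambda_2+\lambda_3-\lambda_1)/2$ routes, as required. This is the usual sum-and-difference argument for two commodities; see [21].

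For $k\ge4$, divide $T$ into nearly equal halves $A,B$, and find a minimum cut $\delta(S)$ with $A\subseteq S\subseteq V\setminus B$. Recurse on the two networks obtained by contracting $V\setminus S$, respectively $S$, to a new terminal. By submodularity, the old terminals keep their values $\lambda_t$. Both new terminals have value $c(\delta(S))$.

In each recursive solution, exactly $\lambda_t$ routes have $t$ as an end, for every terminal $t$. So the routes with an end at the new terminal saturate $\delta(S)$, and no other route uses this cut. Sum these routes on each side, directed from $A$ towards $B$. The two sums agree on $\delta(S)$ and combine into a flow of value $c(\delta(S))$ from $A$ to $B$. Sum the other routes into one bundle on each side. We obtain at most $2b+1$ flows with at least $\frac12\sum_{t\in T}\lambda_t$ routes.

The recursion has depth $O(b)$. At each depth there are $O(k)$ terminals in all, each non-terminal lies in at most one subproblem, and each edge lies in at most two cores. The maximum flows at one depth can therefore be computed together on a disjoint union with $O(n)$ vertices and $O(m)$ edges. The other work at that depth takes $O(b^2m\log n)$ time. ∎

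## 4 Augmentation

The next lemma shows that all but a few units of flow on each edge can be split off without hiding a small improvement. It is a proximity statement in the spirit of [20].

**Lemma 4.1** *Let $F$ be a feasible integer bundle and $L$ a positive integer. In $O(bm\log n)$ time one can construct a split network $N'$ and a feasible integer bundle $F'$ in $N'$ with $\operatorname{val}(F')=\operatorname{val}(F)$. The network $N'$ has $O(bm)$ edges, its core has total capacity $O(Lbm)$, and for every $\mathcal P$,*
$$\kappa(N',\mathcal P)\ge\min\{\kappa(N,\mathcal P),\ \operatorname{val}(F)+L/2\}.$$

*Proof.* Let $z=c-|F|$. Put $z'(e)=z(e)$ if $z(e)\le L$. Otherwise let $z'(e)$ be whichever of $L+1$ and $L+2$ has the parity of $z(e)$. Let $f_i'(e)$ be $f_i(e)$ truncated to $[-L,L]$, and set
$$h_i=f_i-f_i',\qquad r=z'+\sum_i|f_i'|,\qquad N'=N[r,h].$$
Outside $T$ we have $\partial h_i=-\partial f'_i$, so (S2) gives the capacity bound. By (S3), the odd sets are unchanged. Extend each $f_i'$ by saturating the shortcuts of $h_i$ in the direction of their routes. The resulting bundle $F'$ has the same net outflows as $F$. Its unused capacity is $z'$ on $E$ and zero on the shortcuts.

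Fix $\mathcal P$. By (2),
$$\kappa(N,\mathcal P)-\operatorname{val}(F)=\sum_{i,e}\big(|f_i(e)|\ell(e)-f_i(e)\Delta_i(e)\big)+\Big(z\cdot\ell-\frac{q(\mathcal P)}2\Big).\tag{3}$$
Each term of the sum is $|f_i(e)|$ times a nonnegative multiple of $1/2$, and this factor depends on $f_i(e)$ only through its sign. Each odd component $X$ has $z(\delta(X))\ge1$ by parity. So the last bracket is nonnegative, and it is at least $(z(e)-1)/2$ for every edge with $\ell(e)>0$. All of this also holds for $N'$ and $F'$.

Suppose that $\kappa(N',\mathcal P)<\operatorname{val}(F)+L/2$. Every pair $(i,e)$ with $e\in E$ and a positive term in (3) for $N'$ then has $|f_i'(e)|<L$, so $f'_i(e)=f_i(e)$. Hence the sum in (3) is no larger for $N$ than for $N'$. Likewise, every $e\in E$ with $\ell(e)>0$ has $z'(e)\le L$, so $z\cdot\ell=z'\cdot\ell$.

Finally, every edge of $N$ is present in $N'$. After deleting $\bigcup\mathcal P$, each odd component for $N'$ is thus a union of components for $N$, at least one of which is odd. So $q(\mathcal P)$ is at least as large for $N$ as for $N'$. It follows that $\kappa(N,\mathcal P)\le\kappa(N',\mathcal P)$. ∎

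**Lemma 4.2** *Given a feasible integer bundle $F$, one can find in $O(b^2m\log n)$ time either a feasible integer bundle of larger value or a $T$-subpartition with $\kappa(N,\mathcal P)=\operatorname{val}(F)$.*

*Proof.* Apply Lemma 4.1 with $L=1$. Regard the core of $N'$ as a multigraph with $O(bm)$ unit edges, and let $\gamma$ be the deleted capacity. In linear time, $F'$ decomposes there into a packing of size at least $\operatorname{val}(F)-\gamma$. Shorten its paths so that no terminal is an inner vertex, and apply Theorem 1.2.

If this produces a packing of size more than $\operatorname{val}(F)-\gamma$, or if we had one already, convert it to a bundle, extend it to $N'$, and lift it. Otherwise we obtain $\mathcal P$ with $\kappa(N',\mathcal P)=\operatorname{val}(F)$. Lemma 4.1 then gives $\kappa(N,\mathcal P)\le\operatorname{val}(F)$, and (3) gives the reverse inequality. ∎

*Proof of Theorem 1.3.* Let $J$ be a parity forest of the edges of odd capacity. Lemma 3.2 gives an optimal bundle for the capacities $c-1_J$. Removing one unit of capacity lowers $\mu$ by at most one, so this bundle has value greater than $\mu(N)-n$. At most $n$ applications of Lemma 4.2 give an optimal bundle and a minimizing $T$-subpartition. Each of its $b$ flows can be decomposed into explicit paths in $O(nm)$ time. ∎

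## 5 Approximating the linear program

In this section and in Lemma 6.1, capacities are at most $n^{O(1)}$. For such capacities, maximum flows [6] and Gomory–Hu trees [1] can be computed deterministically in $m^{1+o(1)}$ time. We also use two reductions.

- A $T$-subpartition whose members attain the values $\lambda_t$ can be found with $O(\log k)$ maximum flows [2, 14].
- If a nonempty even set of vertices is marked, then some cut of a Gomory–Hu tree is minimum among the cuts with an odd number of marked vertices on each side [19].

We move the odd-set constraints of (1) into the objective. For $y\in[0,1]^E$, put
$$\varphi(y)=\frac12\sum_{t\in T}\lambda_t(c-y),\qquad p(y)=\max_{\mathcal X}\sum_{X\in\mathcal X}\big(1-y(\delta(X))\big),\qquad \psi(y)=\varphi(y)-\frac{p(y)}2,$$
where $\mathcal X$ ranges over families of disjoint odd sets. Oddness always refers to $c$. We maximize $\psi$ by multiplicative weights. Ahn and Guha [3] combined that method with minimum odd cuts for $b$-matching. Here we need the following substitute for computing $p(y)$. Let $\Lambda=\lfloor\log_2n\rfloor+1$.

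**Lemma 5.1** *Let $y\in[0,1]^E$ have a common denominator at most $n^{O(1)}$. In $mn^{o(1)}$ time one can find a list $\mathcal X$ of odd sets, each with $y(\delta(X))<1$, such that every vertex is in at most $\Lambda$ of them and*
$$\sum_{X\in\mathcal X}\big(1-y(\delta(X))\big)\ge p(y).$$

*Proof.* Compute a Gomory–Hu tree for the weights $y$. Remove a centroid of the tree and recurse on the remaining subtrees. Each vertex $v$ is the chosen centroid of exactly one of the subtrees that occur; call its vertex set $U_v$. Every vertex lies in at most $\Lambda$ of these sets.

For each $v$, let $X_v$ minimize $y(\delta(X))$ over the odd sets $X\subseteq U_v$, if there are any. This is a minimum odd cut problem in the graph in which everything outside $U_v\setminus T$ is contracted to one vertex. These graphs have total size $O(\Lambda m)$ and can be processed together. Let $\mathcal X$ list the $X_v$ with $y(\delta(X_v))<1$, with repetitions.

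We claim that every odd set $X$ contains a vertex $v$ with $y(\delta(X_v))\le y(\delta(X))$. Disjoint sets then give distinct vertices, and the lemma follows.

Start with the vertex $v$ for which $U_v=V$, and maintain $X\subseteq U_v$. If $v\in X$, we are done. Otherwise some component $A$ of the Gomory–Hu tree minus $v$ has $X\cap A$ odd. Let $a\in A$ be the tree neighbour of $v$. Then $\delta(A)$ is a minimum cut between $a$ and $v$, and $X\cup A$ also separates them. By submodularity,
$$y(\delta(X\cap A))\le y(\delta(X))+y(\delta(A))-y(\delta(X\cup A))\le y(\delta(X)).$$
Continue with $X\cap A$, which lies in the next subtree $U_v\cap A$ of the recursion. The subtrees shrink, so the process ends. ∎

**Lemma 5.2** *Let $1\le K\le n$. In $K^2mn^{o(1)}$ time one can find $y\in[0,1]^E$, with a common denominator at most $n^{O(1)}$, such that $y(E)\le2n$ and $\psi(y)\ge\mu(N)-2n/K$.*

*Proof.* Run the exponential weights algorithm for $R$ rounds. There is one expert for each edge, and one extra expert whose gain is always zero.

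In round $j$, let $x_j(e)$ be $n$ times the probability of expert $e$. Put $M=\Lambda m$, and compute a nonnegative vector $\tilde x_j$ of multiples of $1/M$ with $\|\tilde x_j-x_j\|_\infty\le1/M$. Let $y_j=\min(\tilde x_j,1)$. Then $y_j(E)\le n+1$.

Find a $T$-subpartition attaining the values $\lambda_t(c-y_j)$, and let $\ell_j$ be its length vector. Let $\mathcal X_j$ be the list given by Lemma 5.1 for $y_j$. Define the affine function
$$A_j(x)=(c-x)\cdot\ell_j-\frac12\sum_{X\in\mathcal X_j}\big(1-x(\delta(X))\big).$$
The gain of expert $e$ is the coefficient of $x(e)$ in $A_j$. It is a multiple of $1/2$ in $[-1,\Lambda]$. Cumulative gains are stored exactly, so $O(\log n)$ bits of precision suffice to compute $\tilde x_j$.

By construction, $A_j(y_j)\le\psi(y_j)$. If $\tilde x_j(e)>y_j(e)$, then $y_j(e)=1$. Such an edge lies in no cut $\delta(X)$ with $X\in\mathcal X_j$, so its coefficient is nonpositive. Hence
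$$A_j(x_j)\le A_j(\tilde x_j)+1\le\psi(y_j)+1.$$

For the forest $J$ of Lemma 2.1, (2) gives $A_j(1_J)\ge\mu(N)$ for all $j$. Since $|J|<n$, the vector $1_J/n$ extends to a distribution on the experts. The regret bound for exponential weights [7, Theorem 2.2] yields
$$\frac1R\sum_jA_j(x_j)\ge\frac1R\sum_jA_j(1_J)-n(\Lambda+1)\sqrt{\frac{\ln(m+1)}{2R}}.$$
Choose $R=O(K^2\log^3n)$ so that the last term is at most $n/K$, and return the $y_j$ with the largest $A_j(y_j)$. It satisfies $\psi(y_j)\ge A_j(y_j)\ge\mu(N)-n/K-1$. ∎

## 6 Rounding

We now turn $y$ into a small network. First we arrange that almost every edge has at most one fractional quantity besides $y(e)$. Then we keep a random sample of the edges and split off the flow on the others. The analysis is a union bound over dual solutions, an idea used for matchings by Assadi [4].

**Lemma 6.1** *Let the capacities be at most $n^{O(1)}$, and let $1\le K\le n$. In expected time $K^2mn^{o(1)}$ one can construct a random split network $N'$ whose core has total capacity $O(Kn\log^3n)$ and for which*
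$$\mathbb E\,[\mu(N)-\mu(N')]\le7n/K.$$

*Proof.* Take $y$ from Lemma 5.2, with denominator $M$. Apply Lemma 3.2 to the even capacities $2M(c-y)$ and divide by $2M$. This gives a bundle $F$ with $|F|\le c-y$ and $\operatorname{val}(F)=\varphi(y)$.

Write $f_i(e)=\varepsilon_i(e)s_i(e)$, with fixed signs $\varepsilon_i(e)\in\{-1,1\}$ and $s_i(e)\ge0$. Put $s_0=c-y-|F|$. We call $s_0(e),\dots,s_b(e)$ the *shares* of $e$. They satisfy
$$y+\sum_{i=0}^bs_i=c.\tag{4}$$

*Removing fractional shares.* Fix $1\le i<j\le b$ and $\tau\in\{-1,1\}$. Consider the edges on which $s_i$ and $s_j$ are both fractional and $\varepsilon_i\varepsilon_j=\tau$. For a circulation $\theta$ on these edges, replace $s_j$ by $s_j+\varepsilon_j\theta$ and $s_i$ by $s_i-\varepsilon_j\theta$. This adds $\theta$ to $f_j$ and $-\tau\theta$ to $f_i$, so it preserves (4) and all net outflows.

As long as these edges contain a cycle, push around it until one of the shares becomes an integer. With dynamic trees [22], inserting the edges one at a time, we reach a forest in $O(m\log n)$ time. Do the same for each pair $(0,j)$. In that case only $f_j$ changes, and no sign condition is needed.

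An integer share is never changed again. After all $b^2$ cases have been treated, the set $H_0$ of edges with two or more fractional shares therefore has size at most $b^2n$. We keep the notation $F$ and $s_i$ for the result.

*The network.* Let $\rho=\lceil48K\ln n\rceil$. Form a set $S$ by including each edge independently with probability $\min(1,\rho y(e))$. Repeat until $|S|\le4\rho n$. Each trial succeeds with probability at least $1/2$. Put $H=H_0\cup S$, and for $0\le i\le b$ define
$$a_i(e)=\begin{cases}\lfloor s_i(e)\rfloor&\text{if }e\in H,\\ \lceil s_i(e)\rceil&\text{if }e\notin H,\end{cases}\qquad r_0=c-\sum_{i=0}^ba_i=y+\sum_{i=0}^b(s_i-a_i).$$
The vector $r_0$ is integer. For $e\in H$ we have $y(e)\le r_0(e)\le b+2$. An edge $e\notin H$ has $y(e)<1$ and at most one fractional share. Thus $|r_0(e)|<1$, and so $r_0(e)=0$.

Let $J$ be a parity forest of the edges on which $a_0$ is odd. Put $h_i=\varepsilon_ia_i$ for $i\ge1$, and let $N'=N[r_0+1_J,h]$. The discarded capacity $a_0-1_J$ is nonnegative and has an even sum at every vertex. By (S3), $N'$ has the same odd sets as $N$.

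Each $f_i$ is conserved outside $T$, so
$$\sum_i\sum_{v\notin T}|\partial h_i(v)|\le2\sum_{i,e}|h_i(e)-f_i(e)|\le2b|H|+2y(E).$$
By (S2), the core of $N'$ has total capacity $O(b|H|+n)=O(Kn\log^3n)$.

*A bound for one $T$-subpartition.* Fix $\mathcal P$. Put $w_0=\ell$ and $w_i=\ell-\varepsilon_i\Delta_i$ for $i\ge1$. These vectors have entries in $[0,2]$.

A shortcut of $h_i$ from $u$ to $v$ has length at least $\pi_i(u)-\pi_i(v)$. By (2) and Lemma 3.1, the shortcuts of $h_i$ therefore contribute at least $h_i\cdot\Delta_i$ to $c'\cdot\ell$, where $c'$ denotes the capacities of $N'$. Hence
$$c'\cdot\ell\ \ge\ r_0\cdot\ell+\sum_{i=1}^bh_i\cdot\Delta_i\ =\ \varphi(y)+y\cdot\ell+\sum_{i=0}^b(s_i-a_i)\cdot w_i.$$
Edges of $H_0$ contribute nonnegatively to the last sum, and edges without a fractional share contribute zero. Put $w(e)=0$ for both kinds. Any other edge has exactly one fractional share $s_i(e)$, whose fractional part is $1-y(e)$ by (4). For such an edge, $s_i(e)-a_i(e)=1_S(e)-y(e)$, and we put $w(e)=w_i(e)$. Thus
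$$c'\cdot\ell\ge\varphi(y)+y\cdot\ell-(y-1_S)\cdot w.\tag{5}$$

Next let $\mathcal X$ be a family of disjoint odd sets outside $\bigcup\mathcal P$. Let $D$ consist of the edges of $G$ that have no end in $\bigcup\mathcal P$ and lie in $\delta(X)$ for some $X\in\mathcal X$. An edge of $D$ lies in at most two of these cuts. Every other edge of these cuts lies in just one and has length $1/2$. So
$$\frac{|\mathcal X|}2\le\frac{p(y)}2+\frac12\sum_{X\in\mathcal X}y(\delta(X))\le\frac{p(y)}2+y\cdot\ell+y(D).\tag{6}$$
Put $g=w+1_D$. Since $w$ vanishes on $D$, we have $g\in[0,2]^E$. The vector $g$ is determined by $(\mathcal P,\mathcal X)$ and does not depend on $S$.

Suppose that $\mathcal X$ is the family of odd components of $\mathcal P$ in $N'$. Every $e\in S$ has $r_0(e)\ge y(e)>0$ and so is present in $N'$. Therefore $D\cap S=\emptyset$, and subtracting (6) from (5) gives
$$\kappa(N',\mathcal P)\ge\psi(y)-(y-1_S)\cdot g.\tag{7}$$

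*The union bound.* Fix any pair $(\mathcal P,\mathcal X)$, and consider one sampling trial. Edges with $\rho y(e)\ge1$ contribute nonpositively to $(y-1_S)\cdot g$. Let $Y$ and $Z$ be the sums of $y(e)g(e)$ and of $1_S(e)g(e)$ over the other edges. Then $\mathbb EZ=\rho Y$.

If $(y-1_S)\cdot g>n/K$, then $Y>n/K$ and $Z<Y\le\mathbb EZ/2$. By the Chernoff bound for independent variables in $[0,2]$, this has probability at most
$$\exp\Big(-\frac{\rho n}{16K}\Big)\le n^{-3n}.$$
There are at most $(n+1)^n\le n^{2n}$ pairs $(\mathcal P,\mathcal X)$, and conditioning on a successful trial at most doubles probabilities. By (7) and Theorem 1.1, $\mu(N')\ge\psi(y)-n/K$ with probability at least $1-2n^{-n}$. In every case, (7) gives $\mu(N')\ge\psi(y)-4n$. Consequently
$$\mathbb E\,\mu(N')\ge\psi(y)-n/K-4\ge\mu(N)-7n/K.\qquad∎$$

*Proof of Theorem 1.4.* As in the proof of Theorem 1.3, find a feasible integer bundle of value greater than $\mu(N)-n$. This is the only step that computes maximum flows with the original capacities. Apply Lemma 4.1 with $L=2n$. By Theorem 1.1 and (S1), the resulting split network has optimum $\mu(N)$. Its core $N_0$ has at most $m_0=O(bm)$ edges and capacities at most $n^{O(1)}$.

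Let $d=\lfloor\frac13\log_2n\rfloor$ and $K_j=2^{d-j}$ for $0\le j\le d$. Apply Lemma 6.1 to $N_j$ with parameter $K_j$, and let $N_{j+1}$ be the core of the result. Its total capacity, and hence its number of edges, is at most $m_{j+1}=O(K_jn\log^3n)$. Step $j$ takes expected time $K_j^2m_jn^{o(1)}$. This is $mn^{2/3+o(1)}$ for $j=0$. For $j\ge1$ it is at most $n^{2+o(1)}$, because $K_0^3\le n$.

The last network $N_{d+1}$ has total capacity $O(n\log^3n)$. Starting from the zero bundle, Lemma 4.2 solves it in $n^{2+o(1)}$ time.

Now take $j=d,d-1,\dots,0$ in turn. Extend the optimal bundle of $N_{j+1}$ to the split network of which it is the core, lift it to $N_j$, and apply Lemma 4.2 until it is optimal. By Lemma 6.1, the expected number of applications is $O(n/K_j)$, and each takes $m_jn^{o(1)}$ time. The product is $n^{2+o(1)}$ for $j\ge1$ and $mn^{2/3+o(1)}$ for $j=0$. There are $O(\log n)$ levels, so the total is as claimed.

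Finally, extend and lift the optimal bundle of $N_0$ to an optimal bundle of $N$. One more application of Lemma 4.2 returns a minimizing $T$-subpartition. The random choices affect only the running time. ∎
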